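# NOISE-UNIFORM COMPLEXITY OF LEAST-ACTION CONTROL FOR SMOOTHLY INTERACTING PARTICLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least-action interpolation between two population snapshots becomes nonconvex when the particles interact. We determine the worst-case cost of solving it globally to accuracy $\delta$, uniformly over noise levels $\nu\in[0,1]$. The dimension $d$ is fixed and the snapshots are compactly supported. The potentials are bounded in $C^2$, and the pairwise kernel has a bounded Lipschitz feature map. Its rank and sign are arbitrary, and its strength is any fixed constant.

If one snapshot has a bounded density, a randomized algorithm finds a $\delta$-optimal path law in time polynomial in $1/\delta$. If that density is only in $L^p$ and $d\ge2$, the same algorithm takes time
$$\exp\big(\delta^{-\alpha_*-o(1)}\big),\qquad \alpha_*=\frac1{2p-1+2/d},$$
where $p=1$ covers arbitrary snapshots, including point clouds. Under the randomized Exponential Time Hypothesis, this exponent is optimal for every finite $p\ge 1$ and every $d\ge2$. The lower bound holds at zero noise and for arbitrarily weak interactions, with the kernel given as part of the input.

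## 1 INTRODUCTION

Optimal transport (OT) and Schrödinger bridges reconstruct population dynamics by minimizing an action between observed marginals. For independent particles, the problem reduces to a convex matching problem between endpoints. Several recent methods add potentials to the action to describe the environment and the surrounding population (Neklyudov et al., 2024; Liu et al., 2024).

Constructive CytoBridge (CCB; Anonymous, 2027) shows that a pairwise potential turns the matching problem into an entropic quadratic OT problem, coupled to the conditional paths. CCB alternates between the plan and the paths. For fixed paths, its plan updates provably reach a KKT point, which is known to be globally optimal only under convexity.

This leaves open whether the least-action dynamics can be computed at reasonable cost. The difficulty is greatest at small noise, where entropy supplies almost no curvature. That regime occurs in practice: the mean-field experiments of CCB use $\nu=0.001$. An infinite-rank kernel can also have infinitely many concave directions, so a search over these directions does not give a polynomial bound.

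Here we answer the question in fixed dimension, for compactly supported snapshots and the bounded smooth potentials of Assumption 1. The answer depends on how strongly one snapshot can concentrate. The interaction can cheaply reroute a particle only if that particle is almost indifferent between different paths. We show that such starting points occupy little volume, and that the competing paths form an approximately $d$-dimensional family. Together these facts bound the number of directions that an algorithm must search.

The contributions are:

- We bound the response of a bridge to a Gaussian random potential, uniformly in the noise and without regularity of the target or of the transport map.
- We give a perturbed proximal algorithm that solves the interacting problem globally, jointly over plans and paths, using only non-interacting solves. Its running time is polynomial for a bounded density. For an $L^p$ density and $d\ge2$, it is $\exp(O(\delta^{-\alpha}))$ for every $\alpha>\alpha_*$.
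- We prove that, for $d\ge2$, the zero-noise problem is NP-hard for every finite $p$. Under the randomized Exponential Time Hypothesis (ETH), no exponent $\alpha<\alpha_*$ is possible.

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Interacting bridges and mean-field control.** Monotone interactions give convex problems (Lasry & Lions, 2007), to which Frank–Wolfe methods apply (Yu et al., 2026). The mean-field Schrödinger problem places the interaction in the drift (Backhoff et al., 2020). For that problem, Chen (2024) and Eldesoukey et al. (2026) prove local convergence of proximal and Sinkhorn-type schemes. Our formulation and its endpoint decomposition are those of CCB.

**Global quadratic optimization.** Quadratic programs with a fixed number of concave directions admit approximation schemes (Vavasis, 1992). Finite-rank structure also underlies the Gromov–Wasserstein algorithms of Rioux et al. (2024) and the global scheme of Soubrier et al. (2026). Our bounds do not depend on rank. Gaussian width was used by Eldan (2018) to measure the complexity of mean-field problems, and we use a localized version of that idea.

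**Quantitative stability of transport.** Carlier et al. (2025) quantify the singular set of a Brenier potential. Mérigot (2026) derives coercivity and sharp stability for bounded source densities, and Wang & Wang (2026) treat $L^p$ densities. These works concern static, non-interacting transport. We share their idea of integrating the Laplacian of a potential. The link between that Laplacian and a conditional variance is standard in entropic OT (Chewi & Pooladian, 2023).

Our covering argument uses the parametrization of Minty (1962), as do Carlier et al. (2023), and is a noisy counterpart of the graph theorem of Mather (1991). Nearly tied matchings, which drive our lower bound, also appear in the instability examples of Letrouit (2026) and Wang & Wang (2026).

### 2.2 The Endpoint-Conditioned Action

Let $\mu_0,\mu_1$ be probability measures on the closed ball $B_R\subset\mathbb R^d$. A law $P$ on $C([0,1];\mathbb R^d)$ is *feasible* if its endpoint plan $\pi$ has these marginals. Write $\rho_t$ for its time marginals and $P^z$ for its conditional law given the endpoints $z=(x_0,x_1)$.

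Put $\varepsilon=2\nu$, and let $Q^z$ be the Brownian bridge with variance parameter $\varepsilon$. For $\nu>0$, define
$$\mathcal K(P)=\varepsilon\,\mathrm{KL}(\pi\mid\mu_0\otimes\mu_1)+\int\Big[\tfrac12|x_1-x_0|^2+\varepsilon\,\mathrm{KL}(P^z\mid Q^z)\Big]\pi(dz).$$
For $\nu=0$, define $\mathcal K(P)=\mathbb E_P\int_0^1\frac12|\dot X_t|^2dt$. The action is
$$\mathcal A(P)=\mathcal K(P)-\int_0^1\Big[\int V\,d\rho_t+\frac12\iint W\,d\rho_t\,d\rho_t\Big]dt. \tag{1}$$
For $\nu>0$ this is the objective in Proposition 1 of CCB, with unrestricted conditional paths. The functional $\mathcal K$ is convex and has weakly compact sublevel sets. For bounded continuous potentials, the minimum $\mathcal A^*$ is therefore attained.

The *non-interacting problem* with potential $U$ minimizes
$$\mathcal A_U(P)=\mathcal K(P)-\mathbb E_P\int_0^1U_t(X_t)\,dt$$
over feasible laws. Its optimality gap is $D_U=\mathcal A_U-\min\mathcal A_U$.

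### 2.3 Assumptions and Computational Model

**Assumption 1 (Potentials).** The functions $V,W$ are $C^2$. There are a separable Hilbert space $H$, a map $\Phi:\mathbb R^d\to H$ and a self-adjoint operator $S$ with $\|S\|\le1$ such that $W(x,y)=\langle\Phi(x),S\Phi(y)\rangle$. For some $b\ge1$ and $L>0$,
$$|V|\le b^2,\qquad\|\Phi\|\le b,\qquad\mathrm{Lip}(\Phi)^2\le L,$$
$$|\nabla_x(V(x)+W(x,y))|\le LR,\qquad\|\nabla_x^2(V(x)+W(x,y))\|_{\rm op}\le L.$$

This covers every kernel $W(x,y)=\int\cos(\xi\cdot(x-y))\,\widehat W(d\xi)$ with a signed spectral measure satisfying $\int(1+|\xi|^2)\,d|\widehat W|<\infty$. One takes Fourier features and lets $S$ multiply by the sign of $\widehat W$. The two-signal Keller–Segel kernel and the regularized Coulomb kernel of CCB are examples.

Let $\mathsf u$ be the uniform probability measure on $B_R$.

**Condition $(\mathrm D_p)$.** For $1<p\le\infty$, we require $\|d\mu_0/d\mathsf u\|_{L^p(\mathsf u)}\le M$. Condition $(\mathrm D_1)$ imposes nothing and allows atoms.

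The target $\mu_1$ is arbitrary. By time reversal, the condition may be placed on either snapshot.

An algorithm can evaluate $V$, $W$, the kernel $\langle\Phi(x),\Phi(y)\rangle$ and the marginal masses of boxes, to any requested number of bits. It outputs a finite description of a feasible law. Constants $C$ may depend on $d,p,R,L,b,M$ and on fixed auxiliary exponents. They never depend on $\nu$, on the accuracy or on $\dim H$.

## 3 METHODOLOGY OF PERTURBED PROXIMAL SEARCH

Let $\mathcal H=L^2([0,1];H)$. A path $X$ defines an element $\Phi(X)\in\mathcal H$, and we set $m(P)=\mathbb E_P\Phi(X)$. Then
$$\mathcal A(P)=\mathcal A_V(P)-\tfrac12\langle m(P),Sm(P)\rangle.$$
All nonconvexity lies in the variable $m$. We first bound its effective dimension near an optimum and then use this bound to search.

### 3.1 Effective Dimension via Random Potentials

Call $U$ *admissible* if it is bounded, measurable and $C^2$ in space, with $|\nabla U_t|\le LR$ and $\|\nabla^2U_t\|_{\rm op}\le L$. For $\nu>0$, let $P_x$ be the minimizer of $\mathcal A_U$ conditioned on $X_0=x$. Appendix A.1 defines it for every $x\in\mathbb R^d$.

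For a finite-dimensional subspace $F\subset\mathcal H$ with standard Gaussian vector $G$, define
$$\psi_x^F(s)=\mathbb E_G\Big[\varepsilon\log\mathbb E_{P_x}e^{s\langle G,\Phi(X)\rangle/\varepsilon}\Big].$$
This is the expected gain of a particle starting at $x$ from a random potential of size $s$. It is nonnegative by Jensen's inequality.

**Proposition 1 (Averaged response).** Under Assumption 1, for $\nu>0$, admissible $U$, every $F$ and every $s>0$,
$$\int\psi_x^F(s)\,\mathsf u(dx)\le\kappa s^2,\qquad\kappa=\tfrac12\,dL(1+L)\cosh^2\!\sqrt L.$$

An unbounded density can put substantial mass where the response is much larger than its average. The next result controls those points after a few directions are removed.

**Proposition 2 (Pointwise response).** Under Assumption 1, let $U$ be admissible, $\iota>0$ and $0<\varepsilon\le h^2\le1/4$. Every finite-dimensional $E\subset\mathcal H$ has a subspace $E_0$ with $\dim E_0\le Ch^{-d}$ such that
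$$\psi_x^{E\ominus E_0}(s)\le C\Big(\frac{\dim E}h\Big)^{\iota}(s^2+sh)\qquad\text{for all }x\in B_R,\ s>0.$$

The proofs are in Appendices A.2 and A.3. To combine the two bounds, fix a minimizer $P^\circ$ of $\mathcal A_U$ and set
$$\Xi(\theta)=\sup_{P\text{ feasible}}\big\{\langle\theta,m(P)-m(P^\circ)\rangle-D_U(P)\big\}\ge0.$$

**Corollary 1 (Effective dimension).** Suppose Assumption 1 and $(\mathrm D_p)$ hold. Let $\nu\in[0,1]$, let $U$ be admissible, and let $\eta\in(0,1)$ and $\dim E\le C\eta^{-(2d+1)}$. There is a subspace $E_0\subset E$ such that, for a standard Gaussian $G_1$ in $E\ominus E_0$,
$$\dim E_0\le K,\qquad\mathbb E\,\Xi(sG_1)\le Ks^2+\eta\quad\text{for all }s>0. \tag{2}$$
Here $K\ge1$ can be chosen as follows.

- If $p=\infty$, then $K=\max\{1,\kappa M\}$.
- If $p<\infty$ and $d\ge2$, then $K=C\eta^{-\alpha}$ for any fixed $\alpha>\alpha_*$.

The proof is in Appendix A.4.

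### 3.2 Proximal Updates from Non-Interacting Solves

Adding $\|m(P)-c\|^2$ to the action makes it convex. The resulting problem can be solved by Frank–Wolfe steps, each of which is a non-interacting problem.

**Proposition 3 (Proximal update).** Under Assumption 1, let $\nu\in[0,1]$ and $\eta\in(0,1)$. In time polynomial in $1/\eta$, one can construct a subspace $E\subset\mathcal H$, with orthogonal projection $\Pi$, such that
$$\dim E\le C\eta^{-(2d+1)},\qquad\|m(P^*)-\Pi m(P^*)\|^2\le\eta$$
for every minimizer $P^*$ of (1). Given $c\in E$, one can compute:

1. a feasible $P$ that minimizes $\mathcal A(P)+\|m(P)-c\|^2$ to within $\eta$;
2. an estimate of $\mathcal A(P)$ with error at most $\eta$;
3. a vector $\widehat m\in E$ with $\|\widehat m-\Pi m(P)\|\le\sqrt\eta/3$.

This takes $O(b^2/\eta)$ non-interacting solves and time polynomial in $1/\eta$ and $1+\|c\|$. The degrees of the polynomials depend only on $d$.

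The proof is in Appendix A.5.

### 3.3 The Global Algorithm

The algorithm adds a shrinking Gaussian perturbation to the center of each proximal update. No trajectories are simulated.

> **Algorithm 1: Perturbed proximal search**
>
> Set $\eta=\delta/200$ and $N=\lceil\log_2(b^2/\delta)\rceil$. Take $E$ from Proposition 3 and $K$ from Corollary 1.
>
> Perform $\lceil2(2b^2/\delta)^{580K}\rceil$ independent runs. Each run starts from $\widehat m_0=0$ and, for $j=0,\dots,N-1$:
>
> 1. sets $\delta_j=2^{-j}b^2$ and $s_j=\sqrt{\delta_j/(400K)}$;
> 2. draws a standard Gaussian $G$ in $E$;
> 3. applies Proposition 3 with $c=\widehat m_j+s_jG$ to obtain $P_{j+1}$ and $\widehat m_{j+1}$.
>
> Return the final law with the smallest estimated action, together with that estimate.

**Theorem 1 (Global solution, uniformly in the noise).** Suppose Assumption 1 and $(\mathrm D_p)$ hold, and let $\nu\in[0,1]$ and $\delta\in(0,1/2)$. With probability at least $3/4$, Algorithm 1 returns a feasible $P$ with $\mathcal A(P)\le\mathcal A^*+\delta$ and a number within $\delta$ of $\mathcal A^*$. Its expected running time is at most:

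**(a)** $C(2b^2/\delta)^{580\max\{1,\kappa M\}+c_d}$ if $p=\infty$, where $c_d$ depends only on $d$;

**(b)** $\exp(C\delta^{-\alpha})$ for any fixed $\alpha>\alpha_*$, if $1\le p<\infty$ and $d\ge2$.

The proof is in Appendix A.6. It shows that each stage halves a bound on the squared distance to a fixed global optimum with probability $e^{-O(K)}$. The optimum need not be unique or nondegenerate.

## 4 EVALUATION AGAINST LOWER BOUNDS

Randomized ETH asserts that bounded-error algorithms for 3-SAT on $n$ variables need time $2^{\Omega(n)}$.

**Theorem 2 (The exponent is optimal).** Fix $d\ge2$, $1\le p<\infty$ and any $L>0$. There are $R,M$, depending only on $d$, for which the following holds. Consider instances satisfying Assumption 1 with $\nu=0$, $V=0$, $b=1$ and $S=I$, in which both marginals satisfy $(\mathrm D_p)$. The task is to estimate $\mathcal A^*$ within $\delta$ with bounded error probability.

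**(a)** No algorithm runs in time polynomial in $1/\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**(b)** Under randomized ETH, no algorithm runs in time $\exp(O(\delta^{-\alpha}))$ with $\alpha<\alpha_*$.

**(c)** Suppose instead that both marginals satisfy $(\mathrm D_\infty)$ and that $M$ varies. Under randomized ETH, no algorithm runs in time $(2/\delta)^{O(M^a)}$ with $a<1$.

Thus boundedness is the exact threshold for polynomial time on the $L^p$ scale. The linear dependence of the degree on $M$ in Theorem 1(a) also cannot be replaced by a smaller power.

The proof, in Appendix A.7, places $n$ pairs of thin crossing slabs in cells of side $h\asymp n^{-1/d}$. Each pair stores one binary matching decision. The $L^p$ constraint allows mass $w\asymp n^{-p}$ per pair. Together the decisions change the action by $nw^2h^2\asymp n^{-1/\alpha_*}$.

## 5 CONCLUSION AND LIMITATIONS

For bounded smooth interactions in fixed dimension $d\ge2$, the integrability of one snapshot determines the noise-uniform cost of global least-action control. The cost is polynomial for bounded densities. For $L^p$ densities it is stretched exponential, with exponent $1/(2p-1+2/d)$ under randomized ETH.

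These are worst-case results, and the constants in Algorithm 1 are too large for direct use. The non-interacting solver uses a grid, and we prove nothing about replacing it by neural Gaussian paths. Singular or unbounded potentials, including untruncated quadratic ones, are not covered. The hard kernels depend on the input, so a particular fixed kernel may be easier. The lower bounds are proved at zero noise and make no claim about a fixed positive noise level.

## A DERIVATIONS AND TECHNICAL DETAILS

### A.1 Gibbs Representation and a Shift Identity

Let $\nu>0$ and let $U$ be admissible. Minimizing $\mathcal A_U$ over conditional paths leaves an entropic OT problem with the continuous cost
$$c_U(x,y)=\tfrac12|x-y|^2-\varepsilon\log\mathbb E_{Q^{(x,y)}}e^{\int U_t(X_t)dt/\varepsilon}.$$
Its optimal plan has density $e^{(f(x)+g(y)-c_U(x,y))/\varepsilon}$ with respect to $\mu_0\otimes\mu_1$, for bounded $f,g$ (Nutz, 2022). For every $x\in\mathbb R^d$, define a probability law $P_x$ and its normalizer $\varphi(x)$ by
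$$P_x(dX)=\int\exp\Big\{\frac1\varepsilon\Big[g(y)-\tfrac12|x-y|^2+\int_0^1U_t(X_t)dt-\varphi(x)\Big]\Big\}\,Q^{(x,y)}(dX)\,\mu_1(dy). \tag{3}$$
Write $\mathbb E_x$ for expectation under $P_x$.

The chain rule for entropy gives, for feasible $P$,
$$D_U(P)=\varepsilon\int\mathrm{KL}\big(P(\cdot\mid X_0=x)\mid P_x\big)\,\mu_0(dx).$$
Apply the Gibbs variational inequality for each $x$. Since $\mathbb EG=0$, a standard Gaussian $G$ in $F$ satisfies
$$\mathbb E\,\Xi(sG)\le\int\psi_x^F(s)\,\mu_0(dx). \tag{4}$$

Next, define
$$Y_\tau=X_\tau-x+\int_0^\tau(\tau-t)\nabla U_t(X_t)\,dt. \tag{5}$$
This process is linear in $\tau$ exactly when $X$ solves Newton's equation.

Let $k:[0,1]\to\mathbb R^d$ be continuous and piecewise linear, with $k_1=0$. In the integral defining $\varphi(x+k_0)$, write the path as $X+k$ with $X_0=x$. The Cameron–Martin formula for the bridge shift $k_t-(1-t)k_0$, combined with the change in $\frac12|x-y|^2$, gives
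$$e^{(\varphi(x+k_0)-\varphi(x))/\varepsilon}=\mathbb E_x\exp\frac1\varepsilon\Big[-\int\dot k\cdot dX-\frac12\int|\dot k|^2+\int\big(U_t(X_t+k_t)-U_t(X_t)\big)dt\Big]. \tag{6}$$
Integration by parts gives $-\int\dot k\cdot dX+\int k\cdot\nabla U_t(X_t)dt=-\int\dot k\cdot dY$. The Taylor remainder of $U$ is at most $\frac L2\int|k|^2\le\frac L2\int|\dot k|^2$ in absolute value. Hence
$$\mathbb E_xe^{-\int\dot k\cdot dY/\varepsilon}\le\exp\frac1\varepsilon\Big[\varphi(x+k_0)-\varphi(x)+\frac{1+L}2\int|\dot k|^2\Big]. \tag{7}$$

### A.2 Proof of Proposition 1

**Conditional variance under linear perturbations.** Let $\ell:[0,1]\to\mathbb R^d$ be bounded and measurable. Replace $U_t(x)$ by $U_t(x)+\ell_t\cdot x$ in (3) and (5), keeping $g$ fixed. Mark the resulting objects with $\ell$. Identity (6) still holds. We write $\mathrm{Var}$ for the trace of the covariance.

Take $k_t=(1-t/\tau)_+v$ in (6), take logarithms, and differentiate at $v=0$. The derivative bounds on $U$ and the Gaussian tails justify this and show that $\varphi^\ell\in C^2$. We obtain
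$$\nabla\varphi^\ell(x)=\frac{\mathbb E_x^\ell Y_\tau^\ell}\tau,\qquad\Delta\varphi^\ell(x)=\frac{\mathrm{Var}_x^\ell(Y_\tau^\ell)}{\varepsilon\tau^2}-\frac d\tau+\mathbb E_x^\ell\int_0^\tau\Big(1-\frac t\tau\Big)^2\Delta U_t(X_t)dt. \tag{8}$$
At $\tau=1$, the first identity reads
$$\nabla\varphi^\ell(x)+x-\int_0^1(1-t)\ell_t\,dt=\mathbb E_x^\ell\Big[X_1+\int_0^1(1-t)\nabla U_t(X_t)dt\Big].$$
The right side has norm at most $R(1+L/2)$. The ratio of surface area to volume of $B_R$ is $d/R$, so the divergence theorem gives $\int\Delta\varphi^\ell\,d\mathsf u\le dL/2$. The second identity in (8) now yields
$$\int\mathrm{Var}_x^\ell(Y_\tau^\ell)\,\mathsf u(dx)\le\varepsilon d(1+L).$$

Let $a(\tau)^2=\int\mathrm{Var}_x^\ell(X_\tau)\,\mathsf u(dx)$, which is bounded in $\tau$ by (3). The term involving $\ell$ in (5) is deterministic, and $\nabla U_t$ is $L$-Lipschitz. Minkowski's inequality gives
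$$a(\tau)\le\sqrt{\varepsilon d(1+L)}+L\int_0^\tau(\tau-t)a(t)\,dt.$$
Iterating this inequality, we obtain, uniformly in $\ell$,
$$a(\tau)^2\le\varepsilon d(1+L)\cosh^2\!\sqrt L. \tag{9}$$

**Gaussian comparison.** Let $(A_i)$ and $(B_i)$ be finite centered Gaussian families with $\mathbb E(A_i-A_j)^2\le\mathbb E(B_i-B_j)^2$. For positive weights $w_i$,
$$\mathbb E\log\sum_iw_ie^{A_i}\le\mathbb E\log\sum_iw_ie^{B_i}. \tag{10}$$
This is the interpolation step in the Sudakov–Fernique inequality (Chatterjee, 2005). Indeed, take $A,B$ independent and let $q_i$ be the Gibbs weights of $\sqrt{1-t}A+\sqrt tB$. The derivative in $t$ of the expected log-sum is
$$\tfrac14\sum_{i,j}\mathbb E[q_iq_j]\,\big(\mathbb E(B_i-B_j)^2-\mathbb E(A_i-A_j)^2\big)\ge0.$$

Let $X^{(n)}$ be the $L^2$ projection of $X$ onto step functions with $n$ equal cells. Let $\Gamma$ be a standard Gaussian in that space of step functions. The increments of $\langle G,\Phi(X^{(n)})\rangle$ are dominated by those of $\sqrt L\langle\Gamma,X\rangle$.

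Inequality (10) extends to the law of $X^{(n)}$ by finite quantization and dominated convergence, because this finite-dimensional law has Gaussian tails. Also $\Phi(X^{(n)})\to\Phi(X)$ boundedly. Therefore
$$\psi_x^F(s)\le\liminf_n\chi_{x,n}(s\sqrt L),\qquad\chi_{x,n}(\lambda)=\mathbb E_\Gamma\,\varepsilon\log\mathbb E_xe^{\lambda\langle\Gamma,X\rangle/\varepsilon}\ge0.$$

Gaussian integration by parts and Bessel's inequality give
$$\chi_{x,n}'(\lambda)\le\frac\lambda\varepsilon\,\mathbb E_\Gamma\int_0^1\mathrm{Var}_x^{\lambda\Gamma}(X_t)\,dt.$$
Integrate over $x$ using (9), and then over $\lambda\in[0,s\sqrt L]$. Fatou's lemma completes the proof. □

### A.3 Proof of Proposition 2

**The initial momentum is close to a monotone graph.** Put
$$y=Y_1+(1+L)x,\qquad\widetilde\varphi(x)=\varphi(x)+\tfrac{1+L}2|x|^2.$$
Inequality (7) with $k_t=(1-t)v$ gives, for all $x,v\in\mathbb R^d$,
$$\mathbb E_xe^{\Theta(v)/\varepsilon}\le1,\qquad\Theta(v)=v\cdot y-\widetilde\varphi(x+v)+\widetilde\varphi(x). \tag{11}$$
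By Jensen's inequality, $\widetilde\varphi$ has a supporting plane at every point. It is therefore convex, with $|\nabla\widetilde\varphi(x)|=|\mathbb E_xy|\le C(1+|x|)$. Its resolvent $J=(I+\nabla\widetilde\varphi)^{-1}$ is $1$-Lipschitz.

Fix $x\in B_R$, so that $|y|\le C$. Let $v_*=J(x+y)-x$. Then
$$y-\nabla\widetilde\varphi(x+v_*)=v_*,\qquad|v_*|\le|y-\nabla\widetilde\varphi(x)|\le C.$$
Convexity gives $\Theta(v_*)\ge|v_*|^2$.

Integrate (11) in $v$ over a fixed ball containing all the balls $B(v_*,\varepsilon)$. The function $\Theta$ is $C$-Lipschitz there, so $B(v_*,\varepsilon)$ alone contributes at least $C^{-1}\varepsilon^de^{|v_*|^2/\varepsilon}$. Thus
$$\mathbb E_xe^{|v_*|^2/\varepsilon}\le C\varepsilon^{-d}. \tag{12}$$

**The path is close to a Newtonian trajectory.** Let $N_t=Y_t-tY_1$. For $t<t'$, use (7) with $k_0=0$ and $\dot k=-(\mathbf 1_{[t,t']}-(t'-t))v$. This gives
$$\mathbb E_xe^{v\cdot(N_{t'}-N_t)/\varepsilon}\le e^{(1+L)(t'-t)|v|^2/(2\varepsilon)}.$$
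The increments of $N/\sqrt\varepsilon$ are thus sub-Gaussian on the Brownian scale. For fixed $\beta<1/2$, the inequality of Garsia et al. (1970) gives $\mathbb E_x\exp([N]_\beta^2/(C\varepsilon))\le2$, where $[\cdot]_\beta$ is the Hölder seminorm.

Set $Z=h+|v_*|+[N]_\beta$. Since $\varepsilon\le h^2$, (12) and the Cauchy–Schwarz inequality give
$$\varepsilon\log\mathbb E_xe^{Z^2/(C\varepsilon)}\le Ch^2\log(1/h).$$
For $r\ge0$, put $r'=r+h\sqrt{\log(1/h)}$. Jensen's and Young's inequalities then give
$$\varepsilon\log\mathbb E_xe^{rZ/\varepsilon}\le\frac r{r'}\,\varepsilon\log\mathbb E_xe^{r'Z/\varepsilon}\le Crr'. \tag{13}$$

**Construction of $E_0$.** By (5), $X=\mathcal X(x,y,N)$ is the solution of
$$X_\tau=x+\tau\big(y-(1+L)x\big)+N_\tau-\int_0^\tau(\tau-t)\nabla U_t(X_t)dt.$$
By Gronwall's inequality, $\mathcal X$ is $C$-Lipschitz for the supremum norm.

Choose an $h$-net $(u_j)$, of size at most $Ch^{-d}$, in a ball containing all possible values of $x+y$ with $x\in B_R$. Define
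$$\gamma_j=\mathcal X\big(J(u_j),\,u_j-J(u_j),\,0\big).$$
These curves do not depend on $x$. With $u=x+y$, we have $(x,y)=(J(u)-v_*,\,u-J(u)+v_*)$. Hence $\min_j\|X-\gamma_j\|_\infty\le CZ$.

Let $E_0$ be spanned by the projections of the $\Phi(\gamma_j)$ onto $E$. Let $\xi(X)$ be the projection of $\Phi(X)$ onto $E\ominus E_0$. Then
$$\|\xi(X)\|\le\min\{b,CZ\}.$$

**Chaining.** Write $q=\dim E\ge1$, and let $G$ be a standard Gaussian in $E\ominus E_0$. For $z\ge h$, consider
$$\mathcal S_z=\{\xi(X):X_0=x,\ X_1\in B_R,\ Z\le z\}.$$
This set has radius at most $Cz$. It lies in a Lipschitz image of the product of a bounded set of $y$ and a Hölder ball of radius $z$. By Kolmogorov & Tikhomirov (1959), its log covering number at scale $r\le Cz$ is at most
$$C\log(2+1/r)+C(z/r)^{1/\beta}.$$

Apply Dudley's inequality down to scale $z/\sqrt q$, and bound the remainder by $z\|G\|/\sqrt q$. Gaussian concentration upgrades the resulting bound on the mean to an $L^2$ bound (Vershynin, 2018):
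$$\Big\|\sup_{\xi\in\mathcal S_z}|\langle G,\xi\rangle|\Big\|_{L^2}\le Cz\Big(\sqrt{\log(2+q/h)}+q^{\frac1{4\beta}-\frac12}\Big).$$

Let $T=\sup_X|\langle G,\xi(X)\rangle|/Z$, over the same paths with $Z<\infty$. Sum the last bound over the $O(\log(2+q/h))$ dyadic ranges of $Z$ between $h$ and $\sqrt q$. For $Z>\sqrt q$, the ratio is at most $b\|G\|/\sqrt q$. Taking $\beta$ close enough to $1/2$ gives $\mathbb ET^2\le C(q/h)^{\iota/2}$.

Finally, apply (13) with $r=sT$:
$$\psi_x^{E\ominus E_0}(s)\le C\,\mathbb E\Big[sT\big(sT+h\sqrt{\log(1/h)}\big)\Big]\le C(q/h)^\iota(s^2+sh).\qquad\square$$

### A.4 Proof of Corollary 1

**Positive noise.** If $p=\infty$, take $E_0=\{0\}$. Then (2) follows from (4), Proposition 1 and $\mu_0\le M\mathsf u$.

Let $p<\infty$. Take a parameter $n\ge2^d$ and put $h=n^{-1/d}$. If $\varepsilon>h^2$, take $E_0=\{0\}$. Jensen's inequality in $G$ gives
$$\psi_x^E(s)\le\frac{b^2s^2}{2\varepsilon}\le b^2ns^2,$$
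because $h^{-2}\le n$ for $d\ge2$.

If $\varepsilon\le h^2$, take $E_0$ from Proposition 2, so that $\dim E_0\le Cn$. Truncating the density at level $n$ gives $\mu_0\le n\mathsf u+\mu'$, where $\mu'$ is supported in $B_R$ and has mass at most $Cn^{1-p}$. For $p=1$, take $\mu'=\mu_0$. Apply Proposition 1 to $n\mathsf u$ and Proposition 2 to $\mu'$. By (4),
$$\mathbb E\,\Xi(sG_1)\le\kappa ns^2+C(n\dim E)^\iota\,n^{1-p}(s^2+sh).$$
Now $n^{1-p}sh\le ns^2+n^{1-2p}h^2$, and $n^{1-2p}h^2=n^{-1/\alpha_*}$. In both noise regimes, therefore,
$$\mathbb E\,\Xi(sG_1)\le C(n\dim E)^\iota\big(ns^2+n^{-1/\alpha_*}\big).$$
Fix $\alpha'\in(\alpha_*,\alpha)$ and set $n=C'\eta^{-\alpha'}$. Since $n\dim E$ is polynomial in $1/\eta$, choosing $\iota$ small and then $C'$ large gives (2).

**Zero noise.** Put
$$\Lambda_\nu(\theta)=\min\mathcal A_U-\min_P\{\mathcal A_U(P)-\langle\theta,m(P)\rangle\}.$$
Then $\mathbb E\,\Xi(sG_1)=\mathbb E\Lambda_\nu(sG_1)$, and $\Lambda_\nu$ is $b$-Lipschitz with $\Lambda_\nu(0)=0$.

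For fixed $\theta$, the Laplace principle for Brownian bridges shows that the endpoint costs converge to their zero-noise counterparts. They are equi-Lipschitz on $B_R^2$, so the convergence is uniform. Entropic OT values for a continuous cost on a compact set converge to the OT value (Nutz, 2022). Hence $\Lambda_\nu\to\Lambda_0$ pointwise.

The subspace $E_0$ depends on $\nu$ but not on $s$. Since $E$ is finite-dimensional, the projections onto $E_0$ converge along a sequence $\nu\downarrow0$. Dominated convergence gives (2) at $\nu=0$. □

### A.5 Proof of Proposition 3

**Path moments.** The Gaussian transport inequality states that the squared Wasserstein distance to a Gaussian measure, in its Cameron–Martin norm, is at most twice the relative entropy (Feyel & Üstünel, 2004). Apply it to the conditional laws $P^z$. Every feasible $P$ of finite action is then the law of
$$X_t=(1-t)X_0+tX_1+\sqrt\varepsilon\,\mathsf B_t+k_t,\qquad\mathbb E\int|\dot k|^2\le2\mathcal K(P),$$
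where $\mathsf B$ is a standard Brownian bridge and $k_0=k_1=0$. At $\nu=0$ this representation is immediate. Consequently,
$$\mathbb E|X_t-X_{t'}|\le C\sqrt{(1+\mathcal K(P))\,|t-t'|}. \tag{14}$$

**The subspace.** Comparison with the product plan and its reference bridges gives $\mathcal K(P^*)\le2R^2+3b^2$. Consider step functions on $n$ time cells with values in the span of the $\Phi(x_i)$, where $x_i$ ranges over a grid of mesh $1/n$ in $[-n,n]^d$.

By (14), Markov's inequality and the bounds on $\Phi$, the distance from $m(P^*)$ to this space is at most $C/\sqrt n$. Its dimension is at most $Cn^{2d+1}$. Take $n=\lceil C/\eta\rceil$.

During orthogonalization, discard any vector whose residual is of order $1/n$ or smaller. This preserves the error bound and ensures that polynomially many bits suffice. Call the resulting space $E$.

**A non-interacting solve.** Let $U$ be piecewise constant in time, with supremum and spatial Lipschitz constant at most $\Lambda\ge1$. We solve the non-interacting problem to accuracy $\eta'$ in four steps.

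1. Replace $\int U_t(X_t)dt$ by its Riemann sum on $n'$ equal cells refining those of $U$. Every law within $1$ of optimal for either objective has $\mathcal K\le C\Lambda$. By (14), the error is at most $C\Lambda^{3/2}/\sqrt{n'}$.

2. It is now optimal to join the skeleton points $x_0,\dots,x_{n'}$ by Brownian bridges, or by segments if $\nu=0$. Up to an explicit constant, the cost of a skeleton law $\mathsf p$ is
$$\mathbb E_{\mathsf p}\sum_{i<n'}\Big[\frac{n'}2|x_{i+1}-x_i|^2-\frac{U_{i/n'}(x_i)}{n'}\Big]+\varepsilon\,\mathrm{KL}\big(\mathsf p\mid\mu_0\otimes\mathrm{Leb}^{\otimes(n'-1)}\otimes\mu_1\big).$$

3. Restrict the skeleton to $[-T,T]^d$ with $T>R$. At $\nu=0$, minimizing paths stay within $\sqrt\Lambda$ of their chords. At $\nu>0$, the discarded fraction of each conditional partition function is at most $2d\exp\{(2\Lambda-2(T-R)^2)/\varepsilon\}$. Thus a polynomially large $T$ suffices, uniformly for $\varepsilon\le2$.

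4. On this box, the energy has a polynomial Lipschitz constant. Evaluate it at the centers of cells of inverse-polynomial size. Given the cells, the product of the normalized reference measures is then optimal. Eliminate the interior cells by $n'$ log-sum-exp matrix products, or min-plus products if $\nu=0$.

What remains is a finite entropic OT problem between the endpoint cells. Solve it by Sinkhorn iteration with rounding (Altschuler et al., 2017). If $\varepsilon$ times the logarithm of the number of cells is below the tolerance, use linear programming instead.

This produces a feasible $\eta'$-optimal law and the optimal value to accuracy $\eta'$. Forward and backward recursions give the cell marginals, and hence $m(P)$ to the same accuracy by (14). For fixed $d$, the time is polynomial in $\Lambda$, $1/\eta'$ and the number of time cells of $U$.

**The proximal problem.** The function
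$$\mathcal F(a,m)=a-\tfrac12\langle m,Sm\rangle+\|m-c\|^2$$
is convex, is linear in $a$, and has a $3$-Lipschitz gradient in $m$. Minimize it over the convex set
$$\{(a,m(P)):P\text{ feasible},\ a\ge\mathcal A_V(P)\}.$$
Linearization at $m$ gives the non-interacting problem with
$$U_t=V+\langle Sm_t-2(m_t-c_t),\Phi\rangle.$$
At the computed iterates, this potential is a finite combination of the available kernels. Its bound $\Lambda$ is polynomial in $n$ and $1+\|c\|$, so the same grids serve for all iterations.

After $j$ Frank–Wolfe steps, the error is $O(b^2/j)$ plus the error of the linear solves (Jaggi, 2013). The mixture of the computed laws is feasible. By convexity, its value of $\mathcal A_V$ is at most the corresponding average. Errors in the reported values and features contribute at most $C(1+\|c\|)\eta'$.

Take $j$ a sufficiently large multiple of $b^2/\eta$, and $\eta'$ a sufficiently small multiple of $\eta/(1+\|c\|)$. This gives items 1 and 3. Up to these errors, the true proximal objective lies between its minimum and the computed value of $\mathcal F$. Subtracting the computed penalty gives item 2. □

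### A.6 Proof of Theorem 1

Fix a minimizer $P^*$, and write $m^*=m(P^*)$. The potential
$$U_t(x)=V(x)+\int W(x,y)\,\rho_t^*(dy)$$
is admissible. Comparing $P^*$ with its mixtures with other laws, and using convexity of $\mathcal K$, shows that $P^*$ minimizes $\mathcal A_U$. Expanding the quadratic term gives
$$D_U(P)=\mathcal A(P)-\mathcal A^*+\tfrac12\langle m(P)-m^*,S(m(P)-m^*)\rangle\le\mathcal E(P),$$
where
$$\mathcal E(P)=\mathcal A(P)-\mathcal A^*+\|m(P)-m^*\|^2.$$
Apply Corollary 1 to this $U$ with $P^\circ=P^*$. The subspace $E_0$ is used only in the analysis.

**An update centered near the optimum.** Write a center as $c=\Pi m^*+sg$, where $g=g_0+g_1\in E_0\oplus(E\ominus E_0)$. Put $e=\Pi m^*-m^*$, so that $e\perp E$ and $\|e\|^2\le\eta$.

Let $P$ be any $\eta$-optimal proximal solution, and put $v=m(P)-m^*$. Comparison with $P^*$ gives
$$\mathcal E(P)\le2\langle e+sg,v\rangle+\eta.$$
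The definition of $\Xi$ and Young's inequality give
$$2s\langle g_1,v\rangle\le\tfrac12\Xi(4sg_1)+\tfrac12\mathcal E(P),\qquad2\langle e+sg_0,v\rangle\le4\eta+4s^2\|g_0\|^2+\tfrac14\mathcal E(P).$$
Therefore
$$\mathcal E(P)\le2\Xi(4sg_1)+16s^2\|g_0\|^2+20\eta.$$
For standard Gaussian $g$, the right side is nonnegative and has mean at most $48Ks^2+22\eta$ by (2). By Markov's inequality, there is a set $\Omega_s\subset E$ of Gaussian measure at least $1/2$ such that
$$g\in\Omega_s\quad\Longrightarrow\quad\mathcal E(P)\le96Ks^2+44\eta. \tag{15}$$

**The actual update.** Suppose $a=\widehat m_j-\Pi m^*$ satisfies $\|a\|^2\le\delta_j$. This holds for $j=0$. The algorithm uses $g=G+a/s_j$. The Gaussian shift formula and the Cauchy–Schwarz inequality give, conditionally on the past,
$$\Pr(g\in\Omega_{s_j})\ge\tfrac14e^{-\|a\|^2/s_j^2}\ge\tfrac14e^{-400K}.$$
On this event, (15) and $\delta_j>\delta$ give
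$$\mathcal E(P_{j+1})\le0.24\,\delta_j+0.22\,\delta\le0.46\,\delta_j.$$
It follows that
$$\|\widehat m_{j+1}-\Pi m^*\|\le\sqrt{0.46\,\delta_j}+\sqrt\eta/3\le\sqrt{\delta_{j+1}},$$
so the induction continues.

**Success and running time.** All $N$ stages succeed with probability at least
$$(4e^{400K})^{-N}\ge(2b^2/\delta)^{-580K}.$$
Since $\delta_{N-1}\le2\delta$, a successful run ends within $0.7\delta$ of $\mathcal A^*$. Some run succeeds with probability at least $1-e^{-2}>3/4$. Selection by estimated action loses at most $2\eta$, which proves both accuracy claims.

The moments of $\|c\|$ are polynomial in $\dim E$. By Proposition 3, each run takes expected time at most $C\delta^{-c_d}$. Substituting the values of $K$ proves (a) and (b). In (b), use Corollary 1 with a slightly smaller exponent to absorb the factor $\log(1/\delta)$. □

### A.7 Proof of Theorem 2

**The source problem.** There are constants $\Delta_0,\gamma>0$ with the following property. A 3-SAT formula with $k$ clauses can be mapped in polynomial time to a graph with $n\le k(\log k)^{O(1)}$ vertices and maximum degree at most $\Delta_0$, such that estimating its maximum cut $\mathrm{MC}$ within $\gamma n$ decides satisfiability.

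This follows from the quasi-linear PCP theorem (Dinur, 2007) and the reductions of Papadimitriou & Yannakakis (1991). By sparsification (Impagliazzo et al., 2001), randomized ETH excludes time $2^{O(n^a)}$ for this task for every $a<1$. We may assume $\gamma\le1$. Below, $C$ depends only on $d$ and $\Delta_0$.

**The marginals.** Let $10h=1/\lceil n^{1/d}\rceil$. Choose distinct points $c_1,\dots,c_n$ of the grid of spacing $10h$ in $[0,1]^d$. For small positive constants $\lambda$ and $c$, chosen in that order, let
$$\theta=\gamma\lambda/1000,\qquad w\in[cn^{-p}/2,\,cn^{-p}]\ \text{a power of two},\qquad\sigma=\theta hw.$$
In cell $i$, the source and the target put mass $w$ uniformly on, respectively,
$$c_i+[-h,h]\times[-\sigma,\sigma]\times[-h,h]^{d-2},\qquad c_i+[-\sigma,\sigma]\times[-h,h]\times[-h,h]^{d-2}.$$
Both put their remaining mass $1-nw$ uniformly on the background cube $[-3,-2]^d$. Take $R=3\sqrt d$.

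The Lebesgue density on the slabs is $1/(2^d\theta h^d)\le Cn/\theta$. For either marginal, the integral of the $p$-th power of the density is at most
$$1+nw(Cn/\theta)^{p-1}\le2$$
when $c$ is small. Thus $(\mathrm D_p)$ holds with $M=2|B_R|$.

**The interaction.** Fix a piecewise polynomial $C^2$ function $f$, supported in $(-2,2)^d$, with $f(x)=x_1x_2$ on $[-1,1]^d$. Put $f_i(x)=f((x-c_i)/h)$ and define
$$W(x,y)=\lambda h^2\sum_{i\sim j}(f_i-f_j)(x)\,(f_i-f_j)(y),$$
where the sum runs over edges. The feature map is $\Phi=\sqrt\lambda\,h\,(f_i-f_j)_{i\sim j}$. The supports of the $f_i$ are disjoint and the degree is bounded. Hence Assumption 1 holds with $b=1$ and the prescribed $L$ when $\lambda$ is small.

Write $\mathbf f=(f_i)_i$ and $\mathcal Q(z)=\sum_{i\sim j}(z_i-z_j)^2\le2\Delta_0|z|^2$. The action is
$$\mathcal A(P)=\mathcal K(P)-\frac{\lambda h^2}2\int_0^1\mathcal Q\big(\mathbb E_P\mathbf f(X_t)\big)\,dt.$$
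Within cell $i$, use coordinates centered at $c_i$. Let $a(x)=(x_1^2+x_2^2)/2$ on its slabs, and let $a=0$ on the background. Put
$$A_0=\int a\,d(\mu_0+\mu_1)=nw(h^2+\sigma^2)/3.$$

**Every cut gives a feasible law.** Given signs $s_i\in\{\pm1\}$, move the mass in cell $i$ along straight lines by
$$(x_1,x_2,x')\mapsto(x_2,\,s_ix_1,\,x').$$
Leave the background at rest. Then $\mathcal K=A_0$ and
$$\mathbb Ef_i(X_t)=\frac w3\,t(1-t)\big(s_i+\sigma^2/h^2\big).$$
Since $\int_0^1t^2(1-t)^2dt=1/30$, a maximum cut gives
$$\mathcal A^*\le A_0-\lambda h^2w^2\,\mathrm{MC}/135. \tag{16}$$

**No feasible law does much better.** Fix $P$ of finite action, and let $\zeta$ be the deviation of a path from its chord. Define the excess of a path by
$$e=\begin{cases}\frac12\int|\dot\zeta|^2&\text{if both endpoints lie in the same cell},\\[2pt]\frac12\int|\dot X|^2-a(X_0)-a(X_1)&\text{otherwise}.\end{cases}$$
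Then $e\ge0$, since distinct cells and the background are at least $8h$ apart and $a\le h^2$. Put $\mathfrak e=\mathbb E_Pe/h^2$.

A source point $x$ and a target point $y$ in the same cell satisfy $|x_1y_1+x_2y_2|\le2h\sigma$. Therefore
$$\mathcal K(P)\ge A_0+h^2\mathfrak e-2nwh\sigma. \tag{17}$$

Call a path *tame* in either of two cases:

- both endpoints lie in one cell and $\|\zeta\|_\infty\le h$;
- both endpoints lie in the background and the path avoids the support of every $f_i$.

Every other path has $e\ge h^2$, by the separation and the inequality $\frac12\int|\dot\zeta|^2\ge2\|\zeta\|_\infty^2$. Such paths have total probability at most $\min\{\mathfrak e,1\}$.

For endpoints $x,y$, let
$$z_i=\mathbb E_P\big[x_1y_2/h^2;\ \text{tame in cell }i\big].$$
The marginal constraints and $2|x_1y_2|\le x_1^2+y_2^2$ give $|z_i|\le w/3$. A convex function on a cube is maximized at a vertex, so
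$$\mathcal Q(z)\le4w^2\,\mathrm{MC}/9.$$

A tame path in cell $i$ meets only the support of $f_i$, and
$$\big|f_i(X_t)-t(1-t)x_1y_2/h^2\big|\le C(\sigma+\|\zeta\|_\infty)/h.$$
Apply the Cauchy–Schwarz inequality within each cell, which has mass $w$, and use $\sigma/h\le w$. The error vector $r_t=\mathbb E_P\mathbf f(X_t)-t(1-t)z$ then satisfies
$$|r_t|\le C\big(\sqrt n\,w^2+\sqrt{w\mathfrak e}+\min\{\mathfrak e,1\}\big).$$
Since $|z|\le\sqrt n\,w$ and $nw\le1$, we get $|z||r_t|+|r_t|^2\le C(nw^3+\mathfrak e)$. Hence
$$\frac12\int_0^1\mathcal Q\big(\mathbb E_P\mathbf f(X_t)\big)\,dt\le\frac{w^2\,\mathrm{MC}}{135}+C(nw^3+\mathfrak e).$$

Choose $\lambda\le1/C$, so that the term $h^2\mathfrak e$ in (17) absorbs the error involving $\mathfrak e$. Choose $c$ so that $Cw\le\gamma/1000$. Combining with (16) gives
$$0\le\frac{A_0-\mathcal A^*}{\lambda h^2w^2}-\frac{\mathrm{MC}}{135}\le n\Big(\frac{2\theta}\lambda+Cw\Big)\le\frac{3\gamma n}{1000}.$$

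**Completion of the reduction.** An estimate of $\mathcal A^*$ with accuracy
$$\delta=\frac{\gamma\lambda}{1000}\,nh^2w^2\asymp n^{-(2p-1+2/d)}=n^{-1/\alpha_*}$$
determines $\mathrm{MC}$ within $0.54\gamma n$. Every query about the instance can be answered in time polynomial in $n$ and the requested number of bits.

A running time polynomial in $1/\delta$ would put 3-SAT in BPP, which proves (a). A running time $\exp(O(\delta^{-\alpha}))$ would give time $2^{O(n^{\alpha/\alpha_*})}$ for the cut problem, which proves (b).

For (c), use the construction with $p=1$. Both densities relative to $\mathsf u$ are then bounded by $M=O(n)$, and $1/\delta$ is polynomial in $n$. A running time $(2/\delta)^{O(M^a)}$ would be $2^{O(n^a\log n)}$, which randomized ETH excludes. □
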